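# The Value of a Replay Buffer for the Last Iterate of Clipped SGD under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic gradient that is too large to apply safely is usually clipped or skipped. Its sample could instead be set aside and used later, in small steps. We determine what this option is worth on smooth convex objectives, when the noise has a bounded $p$th moment, $1<p\le2$, and the last iterate must be accurate at all times simultaneously. Peng, Tang, and Jia (2026) proved that stepping along one fresh gradient per round limits the rate exponent to $2(p-1)/(3p-1)$, below the statistical exponent $(p-1)/p$. We show that with a buffer of $k$ samples the optimal exponent is exactly
$$\beta_{p,k}=\Bigl(q+\frac1{2(1+q+\dots+q^k)}\Bigr)^{-1},\qquad q=\frac p{p-1}.$$
Under finite variance, this is $2/5,\ 6/13,\ 14/29,\ 30/61$ for $k=0,1,2,3$. Every additional slot improves the rate polynomially, and no fixed number of slots reaches the statistical exponent. To reach it, $(1+o(1))\log_q\log t$ slots are necessary and sufficient. Our algorithm is clipped SGD with nested replays and keeps no momentum vector. The lower bound holds for all adaptive, randomized step sizes and buffer policies, in dimension $k+2$, with i.i.d. additive noise.

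## 1 Introduction

A run that may be stopped at any moment needs all of its iterates to be good. Heavy-tailed gradient noise (Zhang et al., 2020) works against this, since one outlying sample can throw the model far off course. Clipping (Pascanu et al., 2013) limits the damage by discarding most of the outlier, together with the information it carried. A data pipeline offers another option, which is to remember the sample and return to it. We ask what this buys: how fast can the last iterate of SGD converge, at all times simultaneously, if it may keep $k$ samples for later use?

Consider a smooth convex objective and unbiased gradient noise with a bounded $p$th moment, $1<p\le2$. The statistical rate after $T$ samples is $T^{-\alpha_p}$, where $\alpha_p=(p-1)/p$. When $T$ is known, the last iterate of clipped SGD attains it (Liu, 2026; Jiang et al., 2026). Peng et al. (2026) showed that a *time-uniform* guarantee, in which one high-probability event covers all iterates, is more expensive. For *gradient-only rules*, which move along one fresh stochastic gradient per round, the optimal time-uniform exponent is
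$$\beta_p=\frac{2(p-1)}{3p-1}<\alpha_p.$$
On their hard instances, progress is possible only on rare samples, and each such sample can safely be used for only a short step.

Peng et al. recover $\alpha_p$ by querying gradients at a running average, which requires a second vector as large as the model. A stored sample, by contrast, can be an index into the data. Replaying it moves the iterate without new information, so their lower bound does not apply. Because outliers are rare, one might expect a single slot to remove the whole gap.

### 1.1 Main Results

It does not, and neither does any fixed number of slots. Put
$$q=\frac p{p-1},\qquad \theta_k=\frac1{2(1+q+\dots+q^k)},\qquad \beta_{p,k}=\frac1{q+\theta_k},\tag{1}$$
with $\theta_\infty=0$. Then $\beta_{p,0}=\beta_p$, and $\beta_{p,k}$ increases strictly to $\beta_{p,\infty}=\alpha_p$.

We give a horizon-free rule with $k$ slots whose error is $\tilde O(t^{-\beta_{p,k}})$ at all times (Theorem 2). Every gradient it evaluates counts as a round, and at most $4\sqrt t$ of its first $t$ rounds are replays. No rule with $k$ slots attains a larger exponent, even if it is told the objective and the noise distribution (Theorem 3). If the buffer may grow, the rate $\tilde O(t^{-\alpha_p})$ requires, and is attained with, $(1+o(1))\log_q\log t$ slots (Theorem 4). Table 1 lists the first values.

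| Stored samples | Exponent at $p=2$ | Exponent at $p=3/2$ | Result |
|---|---|---|---|
| $0$ | $2/5$ | $2/7$ | Peng et al. (2026) |
| $1$ | **6/13** | **8/25** | Theorems 2, 3 |
| $2$ | **14/29** | **26/79** | Theorems 2, 3 |
| $3$ | **30/61** | **80/241** | Theorems 2, 3 |
| $(1+o(1))\log_q\log t$ | **1/2** | **1/3** | Theorem 4 |

*Table 1: Optimal time-uniform last-iterate exponents for rules that step along one sample gradient per round. Bold entries are new.*

Why is one slot not enough? Normalize the problem constants to one and fix an accuracy $\varepsilon$. A step in an arbitrary direction is safe only up to length about $\sqrt\varepsilon$. A stored sample can deliver a longer displacement $J$ in pieces. However, its gradient may also push uphill in some directions, and fresh samples must undo this between the pieces. The repair is itself a noisy convex problem, of radius $J$, with outliers of its own and one slot fewer.

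Nesting the repairs gives radii $1=J_0>J_1>\dots>J_{k+1}=\sqrt\varepsilon$. At radius $J_j$, slopes as small as $\varepsilon/J_j$ matter. Such a slope can be hidden in samples of probability $(\varepsilon/J_j)^q$, each usable for a displacement $J_{j+1}$. To deliver a total displacement of one, level $j$ therefore needs $\varepsilon^{-q}J_j^q/J_{j+1}$ rounds. Equalizing the $k+1$ levels gives $\varepsilon^{-q-\theta_k}$ rounds, which is (1).

### 1.2 Techniques and Organization

Replayed gradients are not conditionally unbiased, and they occur at times that depend on the noise. We handle this with a deterministic stability result (Lemma 5). If the gradient errors over every window of total step size $S\ge1$ sum to a vector of norm at most $w\sqrt S$, then they cost only $\tilde O(w^2)$ in objective value, at every iterate. The probabilistic work reduces to bounding partial sums. The lower bound uses a chain of $k+1$ types of rare samples that must cooperate to make progress, while the buffer always lacks one of them.

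Section 2 defines the model, Section 3 treats a fixed buffer, and Section 4 treats a growing one. Related work and open problems are in Appendices A and B, and the proofs are in Appendices C–F.

## 2 Problem Setting

Norms are Euclidean, and logarithms without a base are natural.

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. It has a minimizer $x^\star$ with $\|x_1-x^\star\|\le R$, where $L,R>0$. We write $f^\star=f(x^\star)$.

**Assumption 2 (Samples).** Fresh samples $\omega$ are i.i.d. The stochastic gradient $g(x;\omega)$ is measurable, is $L$-Lipschitz in $x$, and satisfies, for every $x$,
$$\mathbb E\,g(x;\omega)=\nabla f(x),\qquad \mathbb E\|g(x;\omega)-\nabla f(x)\|^p\le\sigma^p .$$

The hard instances of Peng et al. (2026) satisfy both assumptions.

**Definition 1 ($k$-replay rules).** A *$k$-replay rule* maintains a buffer, initially empty. In round $t$ it either draws a fresh sample $\omega_t$ or selects $\omega_t$ from the buffer. It then updates
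$$x_{t+1}=x_t-c_t\,g(x_t;\omega_t),\qquad 0\le c_t<\infty,$$
and keeps at most $k$ samples among $\omega_t$ and those already stored. Each decision may depend measurably on everything observed before it and on independent randomness. In particular, $c_t$ may depend on $g(x_t;\omega_t)$.

For $k=0$ these are the gradient-only rules. We write $\mathbb E_{t-1}$ for expectation conditional on the history before round $t$. A guarantee with envelope $b_t$ is *time-uniform* if
$$\mathbb P\{f(x_{t+1})-f^\star\le b_t\text{ for all }t\ge1\}\ge1-\delta .$$

## 3 A Fixed Buffer: Time-Uniform Guarantees

### 3.1 A Horizon-Free Upper Bound

Let $Q=\max\{LR,\sigma\}$. Dividing positions by $R$, gradients by $Q$, and objective values by $RQ$ reduces the problem to $L=R=\sigma=1$. We describe the algorithm in these units.

The algorithm runs in stages $i=1,2,\dots$. With a constant $\Lambda_p$ depending only on $p$, stage $i$ uses
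$$\Gamma=2^i,\qquad k_i=\min\{k,\lceil\log_q i\rceil\},\qquad \ell=\Lambda_p\bigl(i+\log(1/\delta)\bigr),\qquad \rho=\ell^{-8}\Gamma^{-1/2}.$$
Set $M=\Gamma^{(q-1)/2+\theta_{k_i}}$ and $N_{k_i+1}=1$. For each *depth* $j=k_i,\dots,0$, define a scale, a clipping threshold, and a step size by
$$N_j=(MN_{j+1})^{1/q},\qquad \lambda_j=(N_j/\rho)^{q-1},\qquad \gamma_j=\Bigl\lceil\frac{128M}{\rho^qN_j}\Bigr\rceil^{-1}.\tag{2}$$
The *clock* of a stage is the sum of the step sizes $\gamma_j$ over its fresh rounds so far.

> **Algorithm 1: Clipped SGD with nested replay**
>
> In each stage, empty the buffer and call $\mathrm{Run}(0,\infty)$. Interrupt the call as soon as the clock is at least $\Gamma$.
>
> $\mathrm{Run}(j,s)$ repeats the following $s/\gamma_j$ times.
> 1. Draw a fresh $\omega$ and put $g=g(x;\omega)$.
> 2. Put $c=\gamma_j\min\{1,\lambda_j/\|g\|\}$ (with $c=\gamma_j$ if $g=0$) and $n=\max\{1,\lceil c\|g\|/\rho\rceil\}$.
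> 3. Update $x\leftarrow x-(c/n)\,g$.
> 4. If $n\ge2$, store $\omega$. Then, $n-1$ times, call $\mathrm{Run}(j+1,n)$ and update $x\leftarrow x-(c/n)\,g(x;\omega)$. Finally discard $\omega$.

Thus a clipped step that is $n$ times too long is cut into $n$ pieces, and consecutive pieces are separated by $n$ units of fresh steps at the next depth. At depth $k_i$ the parameters force $n=1$. Besides the iterate, the algorithm keeps at most $k_i$ samples and $O(k_i+1)$ scalars.

**Theorem 2 (Time-uniform upper bound).** *Let Assumptions 1 and 2 hold. There are constants $\Lambda_p,D_p$, depending only on $p$, such that the following holds for every $k\in\{0,1,\dots,\infty\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$f(x_{t+1})-f^\star\le D_p\,RQ\,t^{-\beta_{p,k}}\log^9(et/\delta)\qquad\text{for all }t\ge1 .$$
*In its first $t$ rounds, it always makes at most $4\sqrt t$ replays and holds at most $\min\{k,\lceil\log_q\log_2(2t)\rceil\}$ samples at once.*

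The Lipschitz condition on $g(\cdot\,;\omega)$ is used only to compare a replayed gradient with the original one. If a slot caches the original gradient vector instead, the proof applies to any conditionally unbiased oracle with conditional central $p$th moment at most $\sigma^p$.

### 3.2 A Matching Lower Bound for Replay Rules

**Theorem 3 (Time-uniform lower bound).** *Fix $p\in(1,2]$, an integer $k\ge0$, $\delta\in(0,1)$, $C>0$, $m\ge0$, and $r>\beta_{p,k}$. There is an instance in dimension $k+2$, with $L=R=\sigma=1$, on which every $k$-replay rule satisfies*
$$\mathbb P\bigl\{\exists t\ge1:\ f(x_{t+1})-f^\star>Ct^{-r}\log^m(et)\bigr\}>\delta .$$
*The instance has i.i.d. additive noise and convex $1$-smooth sample losses.*

The proof also allows a replay round to use any nonnegative combination of gradients of the stored samples, evaluated at any points. It therefore covers cached gradients. A rule that mixes fresh and stored gradients in one step is covered after giving it one more slot.

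*Idea of the proof.* View the coordinates as bins $0,\dots,k+1$. A unit of mass starts in bin $0$ and must be removed. A rare sample of type $j$ moves mass from bin $j$ to bin $j+1$, and only the last bin can be drained without a rare sample. Keeping the objective small limits the content of bin $j$ to about $J_j$.

There are $k+1$ types and $k$ slots, so some type $j$ is always missing from the buffer. Until a sample of that type arrives, the rule can only empty the bins after $j$, which hold about $J_{j+1}$. Its speed is thus at most $\max_j\pi_jJ_{j+1}$, where $\pi_j$ is the probability of type $j$.

## 4 A Growing Buffer and the Statistical Rate

With $k=\infty$, Algorithm 1 attains the statistical exponent while its buffer grows doubly logarithmically. This growth is optimal, including the leading constant.

**Theorem 4 (Buffer size for the statistical rate).** *Fix $p\in(1,2]$, $\delta\in(0,1)$, and $L=R=\sigma=1$.*

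1. *There is a replay rule with a time-uniform guarantee $\tilde O(t^{-\alpha_p})$ that holds at most $\log_q\log t+O(1)$ samples through round $t\ge2$.*
2. *Suppose that a replay rule holds at most $k(t)$ samples through round $t$. If it has the time-uniform envelope $Ct^{-\alpha_p}\log^m(et)$ on every instance, with $C$, $m$, and $k(\cdot)$ shared across dimensions, then*
$$\liminf_{t\to\infty}\frac{k(t)}{\log_q\log t}\ge1 .$$

Part 1 is Theorem 2 with $k=\infty$. Part 2 is proved in Appendix E.

## 5 Discussion

*Implications.* The cost of an unknown horizon can be removed without an auxiliary vector and without leaving the direction of the current sample gradient. It is enough to change which sample is presented, in a vanishing fraction of the rounds. The results also separate two kinds of memory. One vector that accumulates gradients attains $\alpha_p$ (Peng et al., 2026), whereas no fixed number of cached gradients does. Heavier tails need fewer slots, since $q$ grows as $p$ decreases.

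*Scope.* Our bounds match in the polynomial exponent. We have not optimized constants or logarithms, and Algorithm 1 takes $\delta$ as input. For $k=0$, the upper bound of Peng et al. has fewer logarithms and needs no confidence input.

## Appendix A. Related Work

### A.1 Unknown Horizons

The closest work is Peng et al. (2026), which settles $k=0$. We take from it the one-sided Huber objective with rare one-sided spikes, and the idea of budgeting progress by the arrival rate of the spikes. Its running-average method builds on Cutkosky (2019). Its momentum lower bounds restrict how long a gradient is remembered, whereas we restrict how many samples are remembered and allow any age. Without heavy tails, the known costs of an unknown horizon are logarithmic (Li et al., 2026; Kornowski and Shamir, 2026).

### A.2 Reusing Samples

Visiting samples with large gradients more often, with smaller weights, is the principle of importance sampling (Zhao and Zhang, 2015) and of prioritized replay (Schaul et al., 2016). Data echoing reuses recent samples when fresh data arrive slowly (Choi et al., 2019; Agarwal et al., 2020). Karampatziakis and Langford (2011) split a heavily weighted update into many consecutive small ones. U-Clip (Elesedy and Hutter, 2023) carries the clipped remainder forward in an auxiliary vector. To our knowledge, no earlier work determines the time-uniform rate as a function of the buffer size.

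### A.3 Proof Techniques

Lu et al. (2022) analyze sample orderings through the gradient errors summed over windows. Lemma 5 is a last-iterate result of this kind. Its proof combines the dyadic argument behind Young's integral (Young, 1936), at the critical exponent $1/2$, with the comparison to earlier iterates used by Shamir and Zhang (2013). Chains whose links are revealed with small probability appear in Arjevani et al. (2023). Grids that lead to a $\log\log$ threshold appear in batched bandits (Perchet et al., 2016).

## Appendix B. Open Problems

The hard instance for $k$ slots has dimension $k+2$, and we do not determine the optimal exponent in lower dimensions. The lower bound uses $c_t\ge0$, so signed step factors remain open. It would also be useful to know whether sample replay, as opposed to gradient caching, attains $\beta_{p,k}$ when only the population objective is smooth.

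## Appendix C. A Deterministic Last-Iterate Lemma

Let $f$ be convex and $1$-smooth, and put $G(x)=f(x)-f^\star$. Recall that $\|\nabla f(x)\|^2\le2G(x)$.

**Lemma 5 (Stability under errors with small partial sums).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $i\ge1$ be an integer, $\Gamma=2^i$, $0\le S\le2\Gamma$, and $w=c_0i^{-5}\Gamma^{-1/2}$. Let $X:[0,S]\to\mathbb R^d$ be measurable with finitely many values, and suppose that*
$$\Bigl\|X(b)-X(a)+\int_a^b\nabla f(X(s))\,ds\Bigr\|\le w\sqrt{\max\{1,b-a\}}\qquad(0\le a\le b\le S).\tag{3}$$
*If $\|X(0)-x^\star\|\le3$ and $G(X(0))\le400/\Gamma$, then*
$$G(X(S))\le C_0/\Gamma,\qquad \|X(S)-x^\star\|\le\|X(0)-x^\star\|+i^{-2}.$$
*If also $S\ge\Gamma$, then $G(X(S))\le200/\Gamma$.*

**Proof.** Write $v(s)=\nabla f(X(s))$ and $\bar G=\max_sG(X(s))$, and define
$$D(a,b)=\int_a^bv(s)\,ds,\qquad W(a,b)=X(b)-X(a)+D(a,b),\qquad B(a,b)=\int_a^b\langle v(s),W(a,s)\rangle\,ds .$$
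Since $X(s)=X(a)-D(a,s)+W(a,s)$, convexity gives, for every $u$,
$$\begin{aligned}\int_a^b\bigl(f(X(s))-f(u)\bigr)ds&\le\int_a^b\langle v(s),X(s)-u\rangle\,ds\\&=\tfrac12\|X(a)-u\|^2-\tfrac12\|X(a)-D(a,b)-u\|^2+B(a,b).\end{aligned}\tag{4}$$

*Bounding $B$.* Taking $u=X(a)$ in (4) gives
$$\|D(a,b)\|^2\le2\bar G\,(b-a)+2B(a,b).\tag{5}$$
Because $W$ is additive over adjacent intervals, for $a\le b\le c$,
$$B(a,c)=B(a,b)+B(b,c)+\langle D(b,c),W(a,b)\rangle.\tag{6}$$
Let $B_j=2^{-j}\sup\{B(a,b):0\le b-a\le2^j\}\ge0$. By (3), $B_0\le w\sqrt{2\bar G}$. Splitting an interval at its midpoint and using (3), (5), and (6) gives
$$B_{j+1}\le B_j+w\sqrt{(\bar G+B_j)/2}.$$
By induction, $\sqrt{\bar G+B_j}\le\sqrt{\bar G}+(j+1)w$. Put $h=i+2$ and $\Delta=2hw\sqrt{\bar G}+h^2w^2$. Then
$$B(a,b)\le2^j\Delta\qquad\text{whenever }b-a\le2^j\text{ and }0\le j\le i+1.\tag{7}$$

*From the best point to the last point.* For $0\le j\le i+1$, let $m_j$ be the minimum of $G(X(\cdot))$ on $I_j=[\max\{0,S-2^j\},S]$. Note that $I_{i+1}=[0,S]$.

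Fix $j\ge1$, and let $a\in I_j$ attain $m_j$. If $a\in I_{j-1}$, then $m_{j-1}=m_j$. Otherwise $I_{j-1}$ has length $2^{j-1}$. Apply (4) on $[a,S]$ with $u=X(a)$. The integrand is nonnegative, so (7) gives $2^{j-1}(m_{j-1}-m_j)\le2^j\Delta$. Hence $m_0\le m_{i+1}+2(h-1)\Delta$.

Now let $a\in I_0$ attain $m_0$. For $s\in[a,S]$, smoothness and (3) give
$$\|X(s)-X(a)\|\le w+\sqrt{2m_0}+\int_a^s\|X(s')-X(a)\|\,ds'.$$
By Grönwall's inequality, $\|X(S)-X(a)\|\le e(w+\sqrt{2m_0})$. Smoothness and $w^2\le\Delta$ then yield
$$G(X(S))\le2m_0+\|X(S)-X(a)\|^2\le32m_0+15w^2\le32m_{i+1}+64h\Delta.\tag{8}$$

*Closing the bound.* The same argument applies to every initial segment of the path, and the minimum over such a segment is at most $G(X(0))$. Therefore
$$\bar G\le32G(X(0))+128h^2w\sqrt{\bar G}+64h^3w^2,$$
which implies $\bar G\le64G(X(0))+O(h^4w^2)$. Since $h\le3i$, for $c_0\le1$ we obtain $\bar G\le C_0/\Gamma$ with an absolute $C_0$. Consequently $\Delta=O(c_0i^{-4}/\Gamma)$.

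Finally, apply (4) on $[0,S]$ with $u=x^\star$. The left side is nonnegative and $B(0,S)\le2\Gamma\Delta$, so
$$\|X(S)-x^\star\|\le\|X(0)-x^\star\|+2\sqrt{\Gamma\Delta}+w\sqrt{2\Gamma}.$$
If $S\ge\Gamma$, the same inequality gives $m_{i+1}\le9/(2\Gamma)+2\Delta$. Then (8) gives $G(X(S))\le144/\Gamma+64(h+1)\Delta$. Both remaining claims follow once $c_0$ is small enough. ∎

## Appendix D. Maximal Concentration Bounds

**Lemma 6.** *Let $\ell\ge1$.*

1. *If $Y_t\in[0,1]$ is adapted, then with probability at least $1-e^{-\ell}$, we have $\sum_{t\le n}Y_t\le2\sum_{t\le n}\mathbb E_{t-1}Y_t+\ell$ for all $n$.*
2. *Let $Z_t$ be martingale differences in $\mathbb R^d$ with $\|Z_t\|\le b$ and $\sum_t\mathbb E_{t-1}\|Z_t\|^2\le b^2$, for a constant $b>0$. Then with probability at least $1-2e^{-\ell}$, we have $\|\sum_{t\le n}Z_t\|\le3\ell b$ for all $n$.*

**Proof.** Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\sum_{t\le n}(Y_t-2\mathbb E_{t-1}Y_t)$ is a supermartingale. Ville's inequality gives part 1.

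Under the hypotheses of part 2, Pinelis (1994, Theorem 3.4) gives
$$\mathbb P\Bigl\{\sup_n\Bigl\|\sum_{t\le n}Z_t\Bigr\|\ge ub\Bigr\}\le2\exp\{u-(u+1)\log(1+u)\}.$$
Take $u=3\ell$ and use $\log4\ge4/3$. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1 A Chain of Rare Samples

Fix $k\ge0$ and $K=2^H$ with an integer $H\ge8$. Put
$$J_0=1,\qquad J_{j+1}=J_j^q/K\quad(0\le j\le k),\qquad \varepsilon=J_{k+1}^2/32 .$$
Then $J_1=1/K$, $J_{j+1}\le J_j/K$, and $32\varepsilon=K^{-1/\theta_k}$.

With $\kappa=1/(8k+8)$ and $\mu_{-1}=0$, define for $0\le j\le k$
$$\mu_j=\frac{32\varepsilon}{J_j},\qquad \nu_j=\mu_j-\mu_{j-1},\qquad A_j=\Bigl(\frac\kappa{\mu_j}\Bigr)^{q-1},\qquad \pi_j=\frac{\mu_j}{A_j}.$$
We have $\nu_j\ge\mu_j/2$ and $\mu_j\le\mu_k\le K^{-k-2}\le\kappa$. Hence $A_j\ge1$ and $\sum_j\pi_j\le2\mu_k\le1$. Moreover, for every $j$,
$$\pi_jA_j^p=\kappa,\qquad \pi_jJ_{j+1}=v,\qquad\text{where }v=\kappa^{1-q}(32\varepsilon)^q/K=\kappa^{1-q}(32\varepsilon)^{1/\beta_{p,k}}.\tag{9}$$

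Write $x=(y_0,\dots,y_{k+1})$, with coordinate vectors $\mathbf e_0,\dots,\mathbf e_{k+1}$, and let
$$f(x)=\sum_{j=0}^k\phi_j(y_j)+\frac{y_{k+1}^2}2,\qquad \phi_j(y)=\begin{cases}y^2/2,&y\le\nu_j,\\ \nu_jy-\nu_j^2/2,&y>\nu_j.\end{cases}$$
This function is convex and $1$-smooth, with $x^\star=0$ and $f^\star=0$. The run starts at $x_1=\mathbf e_0$.

A sample has type $j\in\{0,\dots,k\}$ with probability $\pi_j$, in which case $V(\omega)=A_j(\mathbf e_j-\mathbf e_{j+1})$. With the remaining probability, it has no type and $V(\omega)=0$. The sample loss is $f(x)+\langle V(\omega)-\mathbb EV,x\rangle$, so
$$g(x;\omega)=\nabla f(x)+V(\omega)-\mathbb EV,\qquad \mathbb EV=\sum_{j=0}^k\nu_j\mathbf e_j-\mu_k\mathbf e_{k+1}.$$
By (9), $\mathbb E\|V-\mathbb EV\|^p\le2^p\,\mathbb E\|V\|^p\le8(k+1)\kappa=1$. Thus Assumptions 1 and 2 hold with $L=R=\sigma=1$.

We use two properties of this instance.

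*Conservation.* For $j\le k$, let $P_j(x)=y_0+\dots+y_j$. Since $\phi_i'\le\nu_i$, at every point $x$,
$$P_j\bigl(g(x;\omega)\bigr)\le A_j\,\mathbf 1\{\omega\text{ has type }j\}.\tag{10}$$
Hence $P_j$ cannot decrease in a step that uses no sample of type $j$.

*Capacity.* For every $z\ge1$,
$$f(x)\le z\varepsilon\quad\Longrightarrow\quad|y_j|\le zJ_j/4\quad(0\le j\le k+1).\tag{11}$$
Indeed, on a quadratic piece, $|y_j|\le\sqrt{2z\varepsilon}=\sqrt z\,J_{k+1}/4$. On a linear piece, $\phi_j(y_j)\ge\mu_jy_j/4$, so $0<y_j\le zJ_j/8$.

### E.2 The Progress Bound

**Proposition 7.** *Let $T$ be a positive multiple of $K$. On the instance above, every $k$-replay rule satisfies*
$$\mathbb P\bigl\{f(x_{t+1})\le\varepsilon\sqrt{T/t}\text{ for all }1\le t\le T\bigr\}\le11\,vT .$$

**Proof.** Call this event $\mathcal G$. For $1\le l\le H$, let epoch $l$ consist of the rounds $T2^{-l}<t\le T2^{-l+1}$. On $\mathcal G$, every iterate before or after a round of this epoch satisfies the bounds (11) with $z=z_l=2^{l/2}$.

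Divide each epoch into phases. At the start of a phase, let $j$ be the smallest type absent from the buffer. It exists because there are $k+1$ types. The phase is *completed* by the first round that draws a fresh sample of type $j$, and the next phase then begins. The last phase of an epoch may be incomplete.

*Progress in one phase.* We claim that, on $\mathcal G$, a phase of type $j$ in epoch $l$ decreases $P_k$ by at most $z_lJ_{j+1}$.

Before the completing round, no sample of type $j$ is available, so $P_j$ does not decrease. By (11), $P_k-P_j=y_{j+1}+\dots+y_k$ decreases over these rounds by at most
$$\frac{z_l}2\sum_{i=j+1}^kJ_i\le z_lJ_{j+1}.$$
If $j<k$, the completing round does not decrease $P_k$, by (10), and the claim follows.

If $j=k$, only the completing round can decrease $P_k$, and it does so by at most $c_tA_k$. The last coordinate of its gradient is
$$y_{k+1}+\mu_k-A_k\le\tfrac14+\tfrac18-A_k\le-A_k/2 .$$
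By (11), $y_{k+1}$ changes by at most $z_lJ_{k+1}/2$ in this round. Hence $c_tA_k\le z_lJ_{k+1}$, which proves the claim.

*Counting phases.* Let $Y_l$ be the sum of $J_{j+1}$ over the completed phases of epoch $l$. The current type $j$ is determined before each round, and the round completes the phase with conditional probability at most $\pi_j$. By (9), $\mathbb EY_l\le vT2^{-l}$. Therefore $Y=\sum_lz_lY_l$ satisfies $\mathbb EY\le\frac52vT$.

On $\mathcal G$, the total decrease of $P_k$ over all epochs is at most
$$Y+J_1\sum_{l=1}^Hz_l\le Y+\frac7{2\sqrt K}.$$

*The endpoints.* Let $\mathcal E$ be the event that none of the first $T/K$ rounds draws a sample of type $0$. Then $\mathbb P(\mathcal E^c)\le\pi_0T/K=vT$. On $\mathcal E$, (10) gives $y_0\ge1$ after round $T/K$. On $\mathcal G\cap\mathcal E$, (11) then gives
$$P_k(x_{T/K+1})\ge1-\frac1{2\sqrt K},\qquad P_k(x_{T+1})\le\frac14\sum_jJ_j\le\frac12 .$$
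Consequently $Y\ge\frac12-4/\sqrt K\ge\frac14$ on $\mathcal G\cap\mathcal E$. Markov's inequality yields $\mathbb P(\mathcal G)\le10vT+vT$. ∎

Replay rounds entered this proof only through (10). That inequality holds at every point and extends to nonnegative combinations, which justifies the extensions stated after Theorem 3.

### E.3 Proof of Theorem 3

Choose $u$ with $\beta_{p,k}<u<\min\{r,1/2\}$, and choose $D$ such that $Ct^{-r}\log^m(et)\le Dt^{-u}$ for all $t\ge1$. For each $K$, let $T$ be the least multiple of $K$ that is at least $(D/\varepsilon)^{1/u}$. Then $Dt^{-u}\le\varepsilon\sqrt{T/t}$ for $t\le T$.

By Proposition 7 and (9), the probability that the envelope holds at all times is at most
$$11\,\kappa^{1-q}(32\varepsilon)^{1/\beta_{p,k}}\bigl((D/\varepsilon)^{1/u}+K\bigr).$$
This tends to zero as $K\to\infty$, because $1/\beta_{p,k}>1/u>1$ and $K\le1/\varepsilon$. For large $K$ it is below $1-\delta$. ∎

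### E.4 Proof of Theorem 4, Part 2

Suppose that $k(N)\le(1-\zeta)\log_q\log N$ for some $\zeta\in(0,1)$ and arbitrarily large $N$. For such $N$, use the instance with
$$k=k(N),\qquad H=\bigl\lceil(\log N)^{\zeta/2}\bigr\rceil .$$
Put $D=C\log^m(eN)$, and let $T$ be the least multiple of $K$ that is at least $(D/\varepsilon)^q$.

Since $1/\theta_k\le4q^k\le4(\log N)^{1-\zeta}$, we have $\log(1/\varepsilon)=O((\log N)^{1-\zeta/2})$. Thus $T\le N$ for large $N$, and the rule is a $k$-replay rule during its first $T$ rounds. For $t\le T$, its envelope is at most $Dt^{-1/q}\le\varepsilon\sqrt{T/t}$.

Proposition 7 and (9) bound its success probability by
$$11(8k+8)^{q-1}\,\frac{(32\varepsilon)^q}K\,\bigl((D/\varepsilon)^q+K\bigr)=O\Bigl((k+1)^{q-1}\,\frac{D^q+1}K\Bigr).$$
This tends to zero, because $K$ grows faster than every power of $\log N$. This contradicts the assumed guarantee. ∎

## Appendix F. Proof of the Upper Bound

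We work with $L=R=\sigma=1$. In this appendix, $C$ denotes an absolute constant that may change between occurrences. In Sections F.1 and F.2 we fix a stage $i$, condition on its starting history, number its rounds from $1$, and write $k$ for $k_i$. Note that $k+1\le i\le\ell$.

### F.1 Parameters and One-Round Estimates

By (2), $N_0=M^{q^{-1}+\dots+q^{-k-1}}=\sqrt\Gamma$ and $N_0\ge\dots\ge N_{k+1}=1$. Also $M=N_0^q/N_1$, so $N_0\le M\le N_0^q$. Using $(q-1)(p-1)=1$ and $q\ge2$, we obtain
$$\lambda_j^{1-p}=\frac\rho{N_j},\qquad \gamma_j\lambda_j\le\frac{\rho N_{j+1}}{128},\qquad \frac{\rho^qN_j}{256M}\le\gamma_j\le\frac{\rho^2}{128}.\tag{12}$$
In particular, $n=1$ at depth $k$, so the buffer never holds more than $k$ samples.

For a fresh round $t$ at depth $j$, let $\eta_t=\gamma_j$. Let $d_t=cg$ be its full clipped step and $n_t$ its number of pieces. For a replay round, put $\eta_t=0$ and $d_t=0$. Whether a round is fresh, and its depth, are determined by the past, so $\eta_t$ is predictable. The clock before round $t$ is $s_t=\sum_{u<t}\eta_u$, and it never exceeds $2\Gamma$.

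Each replay follows its own call of Run, which spends at least two units of clock at that call's depth. A stage therefore has at most $\Gamma$ replays. By (12), its total number of rounds is always at most
$$\bar n=\lceil C\ell^{8q}\Gamma^{q+1}\rceil .$$

Let $\tau$ be the first index $t$ such that $\|x_t-x^\star\|>3$ or the stage ended with round $t-1$. The event $\{t<\tau\}$ is predictable. For a fresh round $t<\tau$, we have $\|\nabla f(x_t)\|\le3$, so its gradient satisfies $\mathbb E_{t-1}\|g\|^p\le16$.

Clipping at $\lambda$ changes $g$ by at most $\|g\|^p\lambda^{1-p}$, and leaves a squared norm of at most $\|g\|^p\lambda^{2-p}$. At depth $j$, (12) therefore gives
$$\|\mathbb E_{t-1}d_t-\eta_t\nabla f(x_t)\|\le\frac{16\rho\,\eta_t}{N_j},\qquad \mathbb E_{t-1}\|d_t\|^2\le\frac{\rho^2\eta_t}8\cdot\frac{N_{j+1}}{N_j}.\tag{13}$$

This sample causes at most $H_t=n_t(n_t-1)$ units of clock at depth $j+1$. Since $H_t\le2\|d_t\|^2/\rho^2$,
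$$H_t\le N_{j+1}^2,\qquad \mathbb E_{t-1}H_t\le\frac{\eta_t}4\cdot\frac{N_{j+1}}{N_j}.\tag{14}$$

### F.2 Errors over a Window

A *window* is a set of rounds $a\le t<b$ with $b\le\tau$. For a window, put $S=\max\{1,s_b-s_a\}$, and let $S_j$ be the sum of $\eta_t$ over its fresh rounds at depth $j$.

**Lemma 8.** *If $\Lambda_p$ is large enough, then with probability at least $1-\delta2^{-i}$, every window satisfies*
$$S_j\le4\ell N_j\sqrt S\qquad(0\le j\le k),\tag{15}$$
$$\Bigl\|x_b-x_a+\sum_{a\le t<b}\eta_t\nabla f(x_t)\Bigr\|\le C\ell^2\rho\sqrt S.\tag{16}$$

**Proof.** *The good event.* For each $a\le\bar n$ and $j<k$, apply part 1 of Lemma 6 to $H_t/N_{j+1}^2$, summed over the fresh depth-$j$ rounds with $a\le t<\tau$.

For each $a\le\bar n$ and $U\in\{1,2,4,\dots,2\Gamma\}$, put
$$d_t^U=d_t\,\mathbf 1\{\|d_t\|\le2\rho\sqrt U\}.$$
Apply part 2 of Lemma 6 to $d_t^U-\mathbb E_{t-1}d_t^U$, summed over the rounds with $a\le t<\tau$ and $s_{t+1}-s_a\le U$. This restriction is predictable. The increments have norm at most $4\rho\sqrt U$, and by (13) their conditional variances sum to at most $\rho^2U/8$. All partial sums are thus bounded by $12\ell\rho\sqrt U$.

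The total failure probability is at most $7\ell\bar ne^{-\ell}$. For large $\Lambda_p$, this is at most $e^{-\ell/2}\le\delta2^{-i}$. We work on the complementary event.

*Clock at each depth.* We prove (15) by induction on $j$. For $j=0$, we have $S_0\le S\le\sqrt2N_0\sqrt S$.

Suppose that (15) holds for some $j<k$. If $\sqrt S\le N_{j+1}$, then $S_{j+1}\le S\le N_{j+1}\sqrt S$. Suppose instead that $\sqrt S>N_{j+1}$. Every fresh round at depth $j+1$ is caused by a sample drawn at depth $j$, and at most one such sample was drawn before the window. By (14) and the good event,
$$S_{j+1}\le N_{j+1}^2+\frac12\,\frac{N_{j+1}}{N_j}\,S_j+\ell N_{j+1}^2\le2\ell N_{j+1}\sqrt S+2\ell N_{j+1}\sqrt S .$$
This proves (15).

*Bias and fluctuation.* Choose a power of two $U$ with $S\le U<2S$. All sums below run over the window. By (13), truncation changes the means by
$$\sum_t\|\mathbb E_{t-1}(d_t-d_t^U)\|\le\sum_t\frac{\mathbb E_{t-1}\|d_t\|^2}{2\rho\sqrt U}\le\rho\sqrt U .$$
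By (13) and (15), the clipping biases sum to at most $\sum_j16\rho S_j/N_j\le64(k+1)\ell\rho\sqrt S$. Adding the martingale bound gives
$$\Bigl\|\sum_t\bigl(d_t^U-\eta_t\nabla f(x_t)\bigr)\Bigr\|\le C\ell^2\rho\sqrt S.\tag{17}$$

*Pieces that cross the boundary.* Assign the *nominal* value $d_t/n_t$ to each piece of the sample drawn in round $t$. Its norm is at most $\rho$. Let $\Sigma$ be the sum of the nominal values of all pieces applied in the window.

If all $n_t$ pieces of a sample are applied in the window, then $n_t(n_t-1)\le S$. Hence $n_t\le2\sqrt U$ and $d_t=d_t^U$. Such a sample contributes equally to $\Sigma$ and to $\sum_td_t^U$.

Every other sample with a piece in the window is in the buffer at its start or at its end, so there are at most $2k$ of them. If such a sample has $n$ pieces, then consecutive pieces are at least $n$ clock units apart. At most $\min\{n,1+S/n\}\le2\sqrt U$ of them fall in the window. The sample therefore contributes a vector of norm at most $2\rho\sqrt U$ to each of the two sums. Thus
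$$\Bigl\|\Sigma-\sum_td_t^U\Bigr\|\le8k\rho\sqrt U.\tag{18}$$

*Movement between replays.* Before time $\tau$, all queries lie within distance $3$ of $x^\star$. By Assumption 2 and (12), a replayed piece differs from its nominal value by at most $6\max_j\gamma_j\le\rho^2$.

Except for the first replay at each depth, the call preceding a replay lies inside the window. The window thus has at most $k+S/2$ replays. Since $\rho\sqrt S\le1$,
$$\|x_a-x_b-\Sigma\|\le\rho^2(k+S/2)\le(k+1)\rho\sqrt S.\tag{19}$$
Adding (17), (18), and (19) proves (16). ∎

### F.3 Proof of Theorem 2

With probability at least $1-\delta$, the conclusion of Lemma 8 holds in every stage. We work on this event.

*Error in each stage.* We show by induction that stage $i$ starts at distance at most $1+\sum_{l<i}l^{-2}$ from $x^\star$, with gap at most $400/\Gamma$. This holds for $i=1$.

Fix an index $n\le\tau$ in stage $i$. Define a path on $[0,s_n]$ by
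$$X(s)=x_t\quad\text{for }s\in[s_t,s_{t+1}),\ t<n,\qquad X(s_n)=x_n .$$
The first round is fresh, so $X(0)$ is the starting point of the stage.

An integral of $\nabla f(X(s))$ differs from the corresponding sum in (16) by two partial steps, each of norm at most $3\max_j\gamma_j\le\rho$. The clock length of the corresponding window exceeds the length of the interval by at most one. Hence (3) holds with
$$C\ell^2\rho=C\ell^{-6}\Gamma^{-1/2}$$
in place of $w$. For large $\Lambda_p$, this is at most $c_0i^{-5}\Gamma^{-1/2}$. Lemma 5 now gives
$$f(x_n)-f^\star\le C_0/\Gamma,\qquad \|x_n-x^\star\|\le1+\sum_{l\le i}l^{-2}<3 .$$

Taking $n=\tau$ shows that $\tau$ is the end of the stage, so these bounds hold throughout it. The final clock is at least $\Gamma$, so the final gap is at most $200/\Gamma=400/2^{i+1}$. This completes the induction.

*Length of a stage.* Apply (15) to the whole stage and use (12). The number of rounds is at most
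$$\Gamma+\sum_{j\le k_i}\frac{S_j}{\gamma_j}\le C\ell^2\sqrt\Gamma\,M\rho^{-q}=C\ell^{8q+2}\,\Gamma^{q+\theta_{k_i}}.$$
If $k_i<k$, then $q^{k_i}\ge i$, so $\theta_{k_i}\le1/(2i)$ and $\Gamma^{\theta_{k_i}}\le\sqrt2$. In every case, $\Gamma^{\theta_{k_i}}\le\sqrt2\,\Gamma^{\theta_k}$.

*The rate.* Now number the rounds globally, and let round $t$ belong to stage $i$. Summing the stage lengths gives $t\le C\ell^{8q+2}\Gamma^{q+\theta_k}$. Since $(8q+2)\beta_{p,k}\le9$,
$$f(x_{t+1})-f^\star\le\frac{C_0}\Gamma\le C\ell^9\,t^{-\beta_{p,k}}.$$

By (12), all step sizes in stage $l$ are at most $2^{-l}$, so that stage has at least $4^l$ rounds on every run. Therefore $2^i\le2\sqrt t$. This gives $i\le\log_2(2t)$ and $\ell\le2\Lambda_p\log(et/\delta)$, which proves the stated rate and the bound on the buffer. It also bounds the number of replays by $\sum_{l\le i}2^l\le4\sqrt t$. Undoing the normalization multiplies the error by $RQ$. ∎
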